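# Bayesian Pure Exploration in Continuous Decision Spaces: A Short Proof by Logarithmic Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-confidence pure exploration, a learner chooses queries until it can return an $\epsilon$-optimal recommendation with probability at least $1-\delta$. Russo, Lee, Welch and Pacchiano (2026) characterized the Bayes-optimal learner when queries and recommendations range over continuous spaces. Their main result has two parts: a Bellman equation with an optimal greedy policy, and a duality theorem that yields $(\epsilon,\delta)$-correctness. We prove both parts by shorter and more elementary arguments, with no additional hypothesis. The main observation is that the Bellman operator with multiplier $\lambda$, although undiscounted, becomes a contraction of modulus $\lambda/(1+\lambda)$ under the substitution $u\mapsto\log(1+u)$. Banach's fixed-point theorem then replaces the semicontinuity analysis of the original proof, and also shows that the optimal value is continuous. For the duality theorem, we write down an optimal multiplier and check it by mixing two policies.

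## 1 Introduction

A sequential experimenter must decide what to measure, when to stop, and what to report. The study of these decisions goes back to Arrow et al. (1949) and Chernoff (1959). A standard approach puts a price $\lambda$ on errors, solves the resulting stopping problem by dynamic programming, and then chooses $\lambda$ to meet the confidence requirement.

Russo et al. (2025) used this approach to justify in-context pure exploration with finitely many queries and hypotheses. Russo et al. (2026) extended it to compact spaces in their Theorems 3.1 and 3.2. The main obstacle there is that a best query need not obviously exist. They obtain one by carrying semicontinuity through the posterior, the predictive kernel, each value iterate, and finally the pointwise limit of the iterates. Their correctness results rest on subdifferential calculus.

Both devices can be avoided. Each query costs $1$ and stopping costs at most $\lambda$, and these two facts make value iteration converge uniformly. The Bellman equation can therefore be solved among continuous functions, where maxima over compact sets are attained.

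**Contributions.** First, we derive the Bellman theorem from a single contraction inequality. This also gives continuity of the value and a geometric rate for value iteration. Second, we prove the duality and correctness theorem using an explicit multiplier. Third, we obtain the variant of the correctness theorem without time-sharing from one two-sided inequality. No lemma of Russo et al. (2026), and no general theorem of dynamic programming or convex duality, is used.

## 2 Problem Setting

We use the model of Russo et al. (2026). The parameter space $\Theta$, query space $\mathcal A$ and observation space $\mathcal Y$ are compact subsets of Euclidean spaces. The recommendation space $\mathcal X$ is a compact metric space. A task $\theta$ is drawn from a prior $\nu$, and the history at time $t$ is
$$H_t=(Y_1,A_1,\dots,A_{t-1},Y_t)\in\mathcal H_t:=(\mathcal Y\times\mathcal A)^{t-1}\times\mathcal Y .$$
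Let $\mathcal H$ be the topological disjoint union of the $\mathcal H_t$. A history determines its length, so functions on $\mathcal H$ need no time index.

Given $\theta$, the observation $Y_1$ has density $p_{\theta,0}(y)$ with respect to a probability measure $\mu_0$. Each later observation $Y_{t+1}$ has conditional density $p_{\theta,t}(y\mid H_t,A_t)$ with respect to a probability measure $\mu$. All densities are jointly Borel. The following assumption is needed only for Theorem 3.1.

**Assumption 1 (Likelihood continuity).** For each $t\ge0$, the density $p_{\theta,t}$ is strictly positive and jointly continuous in $\theta$ and its arguments.

**Risk function.** The loss $L_\theta(x)\ge0$ is jointly lower semicontinuous in $(\theta,x)$. Fix $\epsilon>0$ and $\delta\in(0,1)$. A recommendation $x$ succeeds if $L_\theta(x)\le\epsilon$.

**Optimization objective.** A policy is a Borel rule $A_t=\pi(\xi,H_t)\in\mathcal A\cup\{a_{\rm stop}\}$, where $\xi$ is an independent uniform seed. This covers deterministic policies, randomization at each step, and randomization between whole policies. Let $\tau$ be the first time $a_{\rm stop}$ is chosen. At that time the learner reports $I(H_\tau)$, where $I:\mathcal H\to\mathcal X$ is a Borel inference rule. The problem is
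$$\inf_{\pi,I}\ \mathbb E^\pi[\tau]\qquad\text{subject to}\qquad \mathbb P^\pi\big(L_\theta(I(H_\tau))\le\epsilon\big)\ge1-\delta, \tag{1}$$
where probabilities include the draw of $\theta$.

## 3 Theoretical Results

This section states the results. Appendix B contains the complete proofs.

**Posterior success and optimal inference.** For $h=(y_1,a_1,\dots,y_t)$ with prefixes $h_j$, the likelihood and the posterior density are
$$\ell(\theta,h):=p_{\theta,0}(y_1)\prod_{j=1}^{t-1}p_{\theta,j}(y_{j+1}\mid h_j,a_j),\qquad w_h(\theta):=\frac{\ell(\theta,h)}{\int\ell(\theta',h)\,\nu(d\theta')} .$$
If the denominator is $0$ or $\infty$, set $w_h:=1$. Such histories have probability zero. Define
$$q(h,x):=\int\mathbf 1\{L_\theta(x)\le\epsilon\}\,w_h(\theta)\,\nu(d\theta),\qquad r(h):=\sup_{x\in\mathcal X}q(h,x).$$
Lemma 2 provides a Borel rule $I^\star(h)\in\arg\max_xq(h,x)$. It also shows that any such rule is optimal for every policy, with success probability $\mathbb E^\pi[r(H_\tau)]$.

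**Dual formulation and Bellman optimality.** For a multiplier $\lambda\ge0$, the inner Lagrangian problem is therefore to maximize $\mathbb E^\pi[\lambda r(H_\tau)-\tau]$. Its value from a history $h\in\mathcal H_t$ is
$$V^\star(h):=\sup_\pi\ \mathbb E^\pi_h\big[\lambda r(H_\tau)-(\tau-t)\big].$$
Here $\mathbb E_h^\pi$ refers to the experiment started at $h$, with $\theta$ drawn from the posterior. A policy with infinite expected stopping time has value $-\infty$. For bounded Borel $u$, write
$$\bar Pu(h,a):=\iint u(h,a,y)\,p_{\theta,t}(y\mid h,a)\,w_h(\theta)\,\mu(dy)\,\nu(d\theta) \tag{2}$$
for the posterior predictive expectation. Set
$$Q_{\rm stop}(h):=\lambda r(h),\qquad Q_{\rm cont}(h,a):=-1+\bar PV^\star(h,a).$$

**Theorem 3.1 (Bellman equation and greedy optimality).** *Under Assumption 1, for each $\lambda\ge0$ the functions $V^\star$ and $Q_{\rm cont}$ are continuous, and*
$$V^\star(h)=\max\Big\{Q_{\rm stop}(h),\ \max_{a\in\mathcal A}Q_{\rm cont}(h,a)\Big\}\qquad\text{for all }h\in\mathcal H. \tag{3}$$
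*A Borel selector $a^\star(h)\in\arg\max_aQ_{\rm cont}(h,a)$ exists. Given any such selector, consider the deterministic policy that stops when $Q_{\rm stop}(h)\ge Q_{\rm cont}(h,a^\star(h))$ and otherwise queries $a^\star(h)$. This policy attains $V^\star(h)$ from every history and solves the inner problem.*

This is Theorem 3.1 of Russo et al. (2026), with continuity as an additional conclusion. Their proof establishes weak continuity of the posterior and of the predictive kernel, runs a semicontinuity induction based on the Portmanteau theorem, and exchanges a supremum over iterates with an infimum over queries. Here, bounded convergence shows that the Bellman operator preserves continuity, and Lemma 3 shows that it contracts. The closing verification step is the usual one and is common to both proofs.

**Zero duality gap and $(\epsilon,\delta)$-correctness.** Let $\mathcal T$ be the class of admissible policies. It may be any class of policies with finite expected stopping time. Put
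$$c(\pi):=\mathbb E^\pi[\tau],\qquad\rho(\pi):=\mathbb E^\pi[r(H_\tau)],\qquad\mathcal K:=\{(c(\pi),\rho(\pi)):\pi\in\mathcal T\}.$$
The value of (1) over $\mathcal T$ and the dual function are
$$P^\star:=\inf\{c:(c,\rho)\in\mathcal K,\ \rho\ge1-\delta\},\qquad g(\lambda):=\inf_{\pi\in\mathcal T}\{c(\pi)+\lambda(1-\delta-\rho(\pi))\}.$$
Let $\mathcal S(\lambda)$ be the set of policies attaining $g(\lambda)$, and let
$$\mathcal K_{\epsilon_0}(\lambda):=\{(c,\rho)\in\mathcal K:\ c+\lambda(1-\delta-\rho)\le g(\lambda)+\epsilon_0\}.$$

**Assumption 2 (Time-sharing).** The set $\mathcal K$ is convex.

**Assumption 3 (Strict feasibility).** Some $\pi\in\mathcal T$ has $\rho(\pi)>1-\delta$.

**Theorem 3.2 (Strong duality and correctness).** *Under Assumptions 2 and 3, $\max_{\lambda\ge0}g(\lambda)=P^\star$. Let $\lambda^\star$ be any maximizer, and suppose that $\mathcal K_{\epsilon_0}(\lambda^\star)$ is closed for some $\epsilon_0>0$. Then some $\pi^\star\in\mathcal S(\lambda^\star)$ satisfies*
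$$c(\pi^\star)=P^\star,\qquad\lambda^\star\big(1-\delta-\rho(\pi^\star)\big)=0,$$
*and*
$$\mathbb P^{\pi^\star}\big(L_\theta(I^\star(H_\tau))\le\epsilon\big)=\rho(\pi^\star)\ge1-\delta. \tag{4}$$

This is Theorem 3.2 of Russo et al. (2026), including the dual attainment and complementary slackness proved in their Appendix B.5. They obtain the multiplier as a subgradient of a perturbation function. We define it directly as the lowest price per unit at which a policy buys confidence in excess of $1-\delta$.

Their Appendix B.4 proves correctness without time-sharing, through a five-step argument by contradiction and a subdifferential formula of Hantoute and López (2008). We recover that statement too.

**Theorem 3.3 (Correctness without time-sharing).** *Under Assumption 3, $g$ attains its maximum on $[0,\infty)$. If $\lambda^\star$ is a maximizer and $\mathcal K_{\epsilon_0}(\lambda^\star)$ is closed for some $\epsilon_0>0$, then some $\pi^\star\in\mathcal S(\lambda^\star)$ satisfies (4).*

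## 4 Discussion, Related Work and Conclusions

The closest work is Russo et al. (2026), to whom the model and the three theorems are due, apart from the continuity statement. Related Lagrangian formulations appear in Russo et al. (2025) and, for several agents, in Hu et al. (2026). Novikov (2008) treats controlled testing of finitely many hypotheses by multipliers and truncation, assuming that the minima over controls exist and are measurable. The semicontinuity method comes from the general theory of undiscounted dynamic programming (Bertsekas and Shreve, 1978). Recently, Peng et al. (2026) analyzed undiscounted stopping through order and global stability. Their hypotheses allow running costs that are not bounded away from zero, whereas our argument depends on the fixed cost of a query.

The ideas behind our contraction have precedents. The metric is that of Thompson (1963), applied to $1+u$. Marinacci and Montrucchio (2010) use Thompson's metric for recursive utilities. Lincoln and Rantzer (2006) and Rantzer (2006) show that undiscounted value iteration converges at rate $\gamma/(1+\gamma)$ when the optimal cost-to-go is at most $\gamma$ times the stage cost. Lemma 3 rests on the same mechanism. We state it as a contraction between arbitrary continuous functions, so that it produces the value function and its regularity together.

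The first assertion of Theorem 3.2 is a one-constraint case of the multiplier theorem of Slater (1950). Our slope comparison is the one familiar from the one-dimensional extension step of the Hahn–Banach theorem. The proof of Theorem 3.3 takes near-minimizers at a perturbed parameter, as in proofs of the theorem of Danskin (1966).

**Conclusions.** The optimality theory of continuous Bayesian pure exploration follows from two elementary facts. A fixed query cost acts as a discount on the logarithmic scale, and a single confidence constraint reduces duality to comparing slopes in the plane.

## Appendix A: Limitations

The theorems concern the ideal Bayesian learner and give no guarantee for a trained network. We keep the likelihood continuity and local closedness hypotheses where Russo et al. (2026) impose them. Their supplementary results on certification, approximate inference, prior shift and Gaussian processes are not treated here.

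## Appendix B: Proofs of the Theoretical Results

**Roadmap and novelty guide.**

- **§B.1** handles measurability and Bayes' rule. The selection lemma is classical (see Brown and Purves, 1973, for more general results), and we include its short proof. Viewing the posterior in $L^1(\nu)$ makes $r$ continuous even when $q$ is not.
- **§B.2** proves Theorem 3.1. Lemma 3 is the main simplification.
- **§B.3** and **§B.4** prove Theorems 3.2 and 3.3. They are independent of §B.2 and of each other. Step 2 of §B.3 shortens the compactness argument of Russo et al. (2026).

### B.1 Posterior success and optimal inference

**Lemma 1 (Selection).** *Let $Z$ be a compact metric space, and let $f:\mathcal H\times Z\to\mathbb R$ be upper semicontinuous in $z$. Suppose that $h\mapsto\max_{z\in F}f(h,z)$ is Borel for every nonempty compact $F\subseteq Z$. Then $f(h,\cdot)$ has a maximizer that is Borel in $h$.*

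*Proof.* Every nonempty compact metric space is a continuous image of the Cantor set $C\subset[0,1]$, so take a continuous surjection $\varphi:C\to Z$. Let $m(h)$ be the least point of the nonempty compact set $\varphi^{-1}(\arg\max f(h,\cdot))$. For $\beta\in[0,1]$, we have $m(h)\le\beta$ exactly when the maxima of $f(h,\cdot)$ over $\varphi(C\cap[0,\beta])$ and over $Z$ agree. Hence $m$ is Borel, and $\varphi\circ m$ is the required maximizer. ∎

Let $\mathcal F_t:=\sigma(\xi,H_{\min(t,\tau)})$. Given $\xi$, the actions are functions of the observations. On $\{\tau\ge t\}$, the vector $(\theta,Y_1,\dots,Y_t)$ then has density $\ell(\theta,H_t)$ with respect to $\nu\otimes\mu_0\otimes\mu^{\otimes(t-1)}$. By Bayes' rule, on this event $\theta$ has conditional density $w_{H_t}$ given $\mathcal F_t$. Consequently, for bounded Borel $u$,
$$\mathbb E^\pi[u(H_{t+1})\mid\mathcal F_t]=\bar Pu(H_t,A_t)\qquad\text{on }\{\tau>t\}. \tag{5}$$
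Under Assumption 1 the same holds for the experiment started at any history $h$, because $w_h$ times the subsequent densities is proportional to $\ell$.

**Lemma 2 (Posterior success).**

1. *The function $r$ is Borel, and a Borel rule $I^\star(h)\in\arg\max_xq(h,x)$ exists.*
2. *If $\tau<\infty$ almost surely, then $\mathbb P^\pi(L_\theta(I(H_\tau))\le\epsilon)\le\mathbb E^\pi[r(H_\tau)]$ for every inference rule $I$, with equality for any such $I^\star$.*
3. *Under Assumption 1, $r$ is continuous, and $\bar Pu$ is continuous for every bounded continuous $u$.*

*Proof.* (1) The indicator $\mathbf 1\{L_\theta(x)\le\epsilon\}$ is upper semicontinuous in $x$. By the reverse Fatou lemma, so is $q(h,x)$. For nonempty compact $F\subseteq\mathcal X$, the functional
$$\Phi_F(w):=\sup_{x\in F}\int\mathbf 1\{L_\theta(x)\le\epsilon\}\,w(\theta)\,\nu(d\theta)$$
is $1$-Lipschitz on $L^1(\nu)$. The map $h\mapsto w_h\in L^1(\nu)$ is Borel, because $L^1(\nu)$ is separable and $h\mapsto\|w_h-w\|_1$ is Borel for each $w$ by Tonelli's theorem. Thus $\max_{x\in F}q(h,x)=\Phi_F(w_h)$ is Borel. In particular $r$ is Borel, and Lemma 1 gives $I^\star$.

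(2) Condition on $\mathcal F_t$ on each event $\{\tau=t\}$ and sum over $t$. This shows that the success probability equals $\mathbb E^\pi[q(H_\tau,I(H_\tau))]$. Both claims follow.

(3) The likelihood is positive and continuous on the compact set $\Theta\times\mathcal H_t$, so $w_h(\theta)$ is jointly continuous and bounded there. By bounded convergence, $h\mapsto w_h$ is continuous into $L^1(\nu)$. Hence $r(h)=\Phi_{\mathcal X}(w_h)$ is continuous. For each $t$, the integrand in (2) is continuous on a compact set, so $\bar Pu$ is continuous by bounded convergence as well. ∎

### B.2 Fixed-confidence setting: Bellman optimality by contraction

Let Assumption 1 hold and fix $\lambda\ge0$. We work with costs. A query costs $1$, and stopping at $h$ costs $b(h):=\lambda(1-r(h))\in[0,\lambda]$. Let $\mathcal U$ be the set of continuous functions $\mathcal H\to[0,\lambda]$, and define
$$Tu(h):=\min\Big\{b(h),\ \min_{a\in\mathcal A}\bar P(1+u)(h,a)\Big\},\qquad d(u,v):=\big\|\log(1+u)-\log(1+v)\big\|_\infty .$$
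Minimizing a jointly continuous function over a compact set preserves continuity. By Lemma 2(3), $T$ therefore maps $\mathcal U$ into itself. The space $(\mathcal U,d)$ is complete, since $u\mapsto\log(1+u)$ identifies it with the continuous functions $\mathcal H\to[0,\log(1+\lambda)]$ under the uniform metric.

**Lemma 3 (Logarithmic contraction).** *For all $u,v\in\mathcal U$,*
$$d(Tu,Tv)\le\kappa\,d(u,v),\qquad\text{where }\kappa:=\frac{\lambda}{1+\lambda}<1 .$$

*Proof.* Let $D:=d(u,v)$, so that $1+v\ge e^{-D}(1+u)$. The operator $\bar P$ is linear and positive, and $b\ge e^{-D}b$. Hence $Tv\ge e^{-D}Tu$.

Fix $h$ and put $\alpha:=Tu(h)/(1+Tu(h))$. Since $0\le Tu\le\lambda$, we have $\alpha\in[0,\kappa]$. Convexity of the exponential gives
$$\frac{1+Tv(h)}{1+Tu(h)}\ \ge\ (1-\alpha)+\alpha e^{-D}\ \ge\ e^{-\alpha D}\ \ge\ e^{-\kappa D}.$$
Take logarithms, and repeat with $u$ and $v$ exchanged. ∎

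**Proof of Theorem 3.1.**

*Step 1: the fixed point.* By Lemma 3 and Banach's fixed-point theorem, there is a unique $W\in\mathcal U$ with $W=TW$. Lemma 1, applied to the continuous function $-\bar PW$, gives a Borel minimizer $a^\star(h)$ of $\bar PW(h,\cdot)$. Fix any such minimizer. Call *greedy* the policy that stops when $W(h)=b(h)$ and otherwise queries $a^\star(h)$.

*Step 2: verification.* Start any policy at $h\in\mathcal H_t$. For $n\ge t$, put
$$\tau_n:=\min(\tau,n),\qquad M_n:=\tau_n-t+W(H_{\tau_n}).$$
On $\{\tau\le n\}$ we have $M_{n+1}=M_n$. On $\{\tau>n\}$, equation (5) and $W=TW$ give
$$\mathbb E_h^\pi[M_{n+1}-M_n\mid\mathcal F_n]=1+\bar PW(H_n,A_n)-W(H_n)\ge0,$$
with equality for the greedy policy. Thus $W(h)\le\mathbb E^\pi_h[M_n]$, again with equality for the greedy policy. That policy therefore satisfies $\mathbb E_h^\pi[\tau_n-t]\le\lambda$ for all $n$, so its expected stopping time is finite.

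For any policy with $\mathbb E^\pi_h[\tau]<\infty$, we have $0\le M_n\le\tau+\lambda$. Dominated convergence and $W\le b$ yield
$$W(h)\le\mathbb E_h^\pi[\tau-t+W(H_\tau)]\le\mathbb E_h^\pi[\tau-t+b(H_\tau)]=\lambda-\mathbb E^\pi_h[\lambda r(H_\tau)-(\tau-t)].$$
For the greedy policy both inequalities are equalities. Hence $V^\star=\lambda-W$, and the greedy policy attains this value.

*Step 3: return to rewards.* We now have $Q_{\rm stop}=\lambda-b$ and $Q_{\rm cont}=\lambda-\bar P(1+W)$. So $V^\star$ and $Q_{\rm cont}$ are continuous, the equation $W=TW$ is (3), and the greedy policy is the one in the statement. The law of $H_1$ does not depend on the policy, so averaging over $H_1$ shows that this policy solves the inner problem. ∎

**Remark (Rate of value iteration).** On $\mathcal U$ we have $\|u-v\|_\infty\le(1+\lambda)\,d(u,v)$ and $d(u,v)\le\log(1+\lambda)$. Lemma 3 thus gives
$$\|T^ku-W\|_\infty\le\kappa^k(1+\lambda)\log(1+\lambda)\qquad\text{for every }u\in\mathcal U .$$
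The change of metric is needed. At any history with $b(h)\ge2$, the constant functions $0$ and $1$ are mapped to the values $1$ and $2$, so $T$ is not in general a contraction in the uniform norm.

### B.3 Fixed-confidence setting: zero duality gap by an explicit multiplier

In the last two subsections we replace the coordinate $\rho$ by the *slack* $s:=\rho-(1-\delta)\in[-1,1]$. This translation preserves convexity and closedness. Feasibility now means $s\ge0$, and
$$P^\star=\inf\{c:(c,s)\in\mathcal K,\ s\ge0\},\qquad g(\lambda)=\inf_{(c,s)\in\mathcal K}(c-\lambda s).$$

**Proof of Theorem 3.2.**

*Step 1: the multiplier.* For $\lambda\ge0$, every feasible point has $c-\lambda s\le c$, so $g(\lambda)\le P^\star$. By strict feasibility, $P^\star$ is finite and
$$\lambda_0:=\inf\Big\{\frac{c'-P^\star}{s'}:\ (c',s')\in\mathcal K,\ s'>0\Big\}\in[0,\infty).$$
We claim that $c-P^\star\ge\lambda_0s$ for all $(c,s)\in\mathcal K$. For $s>0$ this follows from the definition of $\lambda_0$, and for $s=0$ from that of $P^\star$.

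For $s<0$, take any $(c',s')\in\mathcal K$ with $s'>0$. Mix $(c,s)$ and $(c',s')$ with weights proportional to $s'$ and $-s$. The mixture lies in $\mathcal K$ and has slack zero, so its cost is at least $P^\star$. This says that
$$s'(c-P^\star)-s(c'-P^\star)\ge0,\qquad\text{that is,}\qquad c-P^\star\ge s\,\frac{c'-P^\star}{s'} .$$
Letting the last ratio tend to its infimum $\lambda_0$ proves the claim. Hence $g(\lambda_0)\ge P^\star$, and $\max_{\lambda\ge0}g(\lambda)=P^\star$.

*Step 2: attainment.* Let $\lambda^\star$ and $\epsilon_0$ be as in the statement, so that $g(\lambda^\star)=P^\star$. Every point of the rectangle $R:=[0,P^\star+\epsilon_0]\times[0,1]$ satisfies $c-\lambda^\star s\le g(\lambda^\star)+\epsilon_0$. Therefore
$$\mathcal K\cap R=\mathcal K_{\epsilon_0}(\lambda^\star)\cap R,$$
and this set is compact. It consists of all feasible points of cost at most $P^\star+\epsilon_0$, so it contains a point $(P^\star,s^\star)$ with $s^\star\ge0$. Let $\pi^\star\in\mathcal T$ realize this point. Then
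$$P^\star=g(\lambda^\star)\le P^\star-\lambda^\star s^\star\le P^\star,$$
so $\pi^\star\in\mathcal S(\lambda^\star)$ and $\lambda^\star s^\star=0$. Finally, $s^\star\ge0$ and Lemma 2(2) give (4). ∎

### B.4 Fixed-confidence setting: correctness without time-sharing

**Proof of Theorem 3.3.** Since $c\ge0$ and $|s|\le1$ on the nonempty set $\mathcal K$, the function $g$ is finite and $1$-Lipschitz. Strict feasibility gives $g(\lambda)\to-\infty$ as $\lambda\to\infty$. So $g$ has a maximizer.

Let $\lambda^\star$ and $\epsilon_0$ be as in the statement. Because $g(\lambda^\star+1/n)\le g(\lambda^\star)$, there is $(c_n,s_n)\in\mathcal K$ with $c_n-(\lambda^\star+1/n)s_n\le g(\lambda^\star)+1/n^2$. Together with the definition of $g(\lambda^\star)$, this gives
$$0\ \le\ c_n-\lambda^\star s_n-g(\lambda^\star)\ \le\ \frac{s_n}{n}+\frac1{n^2}.$$
Hence $s_n\ge-1/n$ and $c_n-\lambda^\star s_n\to g(\lambda^\star)$. The sequence is therefore bounded, and it eventually lies in the closed set $\mathcal K_{\epsilon_0}(\lambda^\star)$. It has a limit point $(c,s)\in\mathcal K$, which satisfies $s\ge0$ and $c-\lambda^\star s=g(\lambda^\star)$. A policy realizing this point belongs to $\mathcal S(\lambda^\star)$, and it satisfies (4) by Lemma 2(2). ∎
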